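# Improved Performance Guarantees for Compact Location Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the choice of $p$ facility sites among the $n$ nodes of a network whose distances satisfy the triangle inequality. The objective is either the average distance between facilities or their variance. Radhakrishnan, Krumke, Marathe, Rosenkrantz and Ravi gave performance guarantees of $2-2/p$ and $4-6/p$ for these objectives. These are the values of $2-\theta$ and $4-3\theta$ at $\theta=2/p$.

For every fixed $\delta\in(0,1)$, we give deterministic polynomial time algorithms with guarantees $2-\theta$ and $4-3\theta$, where
$$\theta=\min\Big\{1-\delta,\ \max\Big\{\frac1{\delta p},\ \exp\Big(-\delta\,\frac{\ln^2(2n/p)}{\ln n}\Big)\Big\}\Big\}.$$
The exponential term is always at least $n^{-\delta}$. We also obtain polynomial time approximation schemes when $n/p\le 2^{O(\sqrt{\log n})}$. The algorithms allow node weights and distinguished nodes.

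Assuming the Strongish Planted Clique Hypothesis, we prove a matching lower bound. It applies when $p$ and $\theta$ are efficiently computable functions of $n$ and $\theta$ is bounded away from 1.

## 1 Introduction

A compact location problem asks for $p$ nodes of a network that lie close to one another. Examples include the processors assigned to a job whose parts communicate, and a tight cluster in a data set. Radhakrishnan et al. [RKM+93] studied three versions: minimum diameter placement (MDP), minimum average distance placement (MAP) and minimum variance placement (MVP). The variance of a placement is its average squared distance.

Their heuristic tries each node as a center and takes the nodes nearest to it. Under the triangle inequality, its guarantees for the three problems are $2$, $2-2/p$ and $4-6/p$. They proved that the first is best possible unless P = NP. We improve the other two, which to our knowledge are the best published polynomial time guarantees for general metrics.

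### 1.1 Average Distance and Variance

We say that an algorithm has **saving** $\theta$ if its performance guarantee is
$$2-\theta\ \text{ for MAP},\qquad 4-3\theta\ \text{ for MVP}.$$
An exact algorithm has saving 1, and the heuristic of [RKM+93] has saving $2/p$. Throughout the paper,
$$\Delta=2n/p,\qquad \lambda=\ln\Delta ,$$
and "poly" denotes a fixed polynomial in the input length. Since $2\le p\le n$, we have $2\le\Delta\le n$.

**Theorem 1.1** *Fix $\delta\in(0,1)$. When the distances satisfy the triangle inequality, MAP and MVP have deterministic polynomial time algorithms with saving*
$$\min\big\{1-\delta,\ \max\{1/(\delta p),\ e^{-\delta\lambda^2/\ln n}\}\big\}.$$

For example, when $p=\sqrt n$ and $n$ is large, the guarantee for MAP improves from $2-2n^{-1/2}$ to $2-n^{-\delta}$, with $\delta$ as small as we wish. The theorem combines two algorithms, each of which trades time for saving. The first is a local search and is suited to small $p$.

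**Theorem 1.2** *Suppose that the distances satisfy the triangle inequality. For each integer $t$ with $1\le t\le p$, a deterministic algorithm achieves saving $t/p$ for MAP and MVP in time $n^{O(t)}\,\mathrm{poly}$.*

The second is our main algorithm. It solves a family of linear programs indexed by small multisets of nodes.

**Theorem 1.3** *Suppose that the distances satisfy the triangle inequality. Given a rational $\theta\in(0,1)$, a deterministic algorithm achieves saving $\theta$ for MAP and MVP in time $\Delta^{O(t_0)}\,\mathrm{poly}$, where*
$$t_0=\frac1{1-\theta}\Big(1+\frac{\lambda}{\ln(1/\theta)}\Big).$$

Taking $\theta=1-\epsilon/3$ gives an approximation scheme.

**Corollary 1.4** *Under the triangle inequality, for rational $\epsilon\in(0,1)$, MAP and MVP can be approximated within $1+\epsilon$ in deterministic time $\exp(O(\lambda^2/\epsilon^2))\,\mathrm{poly}$. For fixed $\epsilon$, this is polynomial when $n/p\le2^{O(\sqrt{\log n})}$.*

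### 1.2 Extension to Node Weights and Distinguished Nodes

The problems in [RKM+93] may also charge a weight for each chosen node and require a facility at each node of a given set $S$. We count these required facilities in $p$, so our $p$ is their $p+|S|$.

**Theorem 1.5** *Theorems 1.1–1.3 and Corollary 1.4 remain true with nonnegative node weights and a set of distinguished nodes.*

### 1.3 Limits of Polynomial Time

The guarantees of Theorem 1.1 still approach 2 and 4 for some values of $n$ and $p$. Under the Strongish Planted Clique Hypothesis (SPCH) of [MRS21], which we state in Section 5, this is unavoidable. The next theorem locates the threshold.

**Theorem 1.6** *Let $p=p(n)\in\{2,\dots,n\}$ and the rational number $\theta=\theta(n)$ be computable in time polynomial in $n$. Suppose that $0<\theta\le\theta_0$ for a constant $\theta_0<1$, and put*
$$H(n)=\min\Big\{\theta p,\ \frac{\lambda^2}{\ln n\cdot\ln(1/\theta)}\Big\}.$$
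*Consider either MAP or MVP on instances with $n$ nodes and $p(n)$ facilities that satisfy the triangle inequality.*

*(a) If $H(n)$ is bounded, then saving $\theta$ is achievable in deterministic polynomial time.*

*(b) If $H(n)\to\infty$ and SPCH holds, then saving $\theta$ is not achievable in polynomial time. This holds even for randomized algorithms with success probability $2/3$, and even when all distances are 1 or 2.*

Under SPCH, therefore, no constant saving is possible if $p\to\infty$ and $\lambda^2/\ln n\to\infty$. If either quantity is bounded, there is a polynomial time approximation scheme.

Section 2 fixes notation, and Section 3 reviews earlier work. The algorithms are analyzed in Section 4, and Theorem 1.6 is proved in Section 5.

## 2 Preliminaries

The network has a set $V$ of $n$ nodes. The distance $d$ is nonnegative and symmetric, has $d(x,x)=0$, and satisfies the triangle inequality. To treat both objectives together, we set
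$$c=d,\ \ \rho=2\ \text{ for MAP},\qquad c=d^2,\ \ \rho=4\ \text{ for MVP}.$$
The algorithms read only $c$, whose values are assumed rational.

**Instance:** The set $V$, the function $c$, an integer $p$ with $2\le p\le n$, and a possibly empty set $S\subseteq V$ with $|S|\le p$.

**Requirement:** Find a **placement**, meaning a set $P$ with $S\subseteq P\subseteq V$ and $|P|=p$, that minimizes $\mathrm{COST}(P)=\sum_{\{x,y\}\subseteq P}c(x,y)$.

We fix an optimal placement $P^*$ and write $\mathrm{OPT}=\mathrm{COST}(P^*)$. Saving $\theta$ means a guarantee of $\rho-(\rho-1)\theta$. We write $\langle\cdot,\cdot\rangle$ for the inner product on $\mathbb R^V$, and $u_+=\max\{u,0\}$.

With rational node weights $\omega\ge0$, the objective is $\mathrm{COST}(P)/\binom p2+\sum_{x\in P}\omega(x)$. We remove the weights in Section 4.3 and assume until then that there are none.

**Lemma 2.1** *Let $v\in V$ and $s(x)=\sqrt{c(v,x)}$. There is a function $W:V\times V\to[0,1]$ such that*
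$$c(x,y)=s(x)^2+s(y)^2+\big(\rho-2-\rho W(x,y)\big)s(x)s(y).\tag{1}$$
*In particular, $c(x,y)\le\frac\rho2\big(c(v,x)+c(v,y)\big)$.*

**Proof:** We claim that
$$(s(x)-s(y))^2\le c(x,y)\le s(x)^2+s(y)^2+(\rho-2)s(x)s(y).$$
For MVP, both bounds are squared triangle inequalities. For MAP, the upper bound is the triangle inequality, and $d(x,y)\ge|s(x)^2-s(y)^2|\ge(s(x)-s(y))^2$.

The two bounds differ by $\rho s(x)s(y)$. Hence (1) defines a value $W(x,y)\in[0,1]$ when $s(x)s(y)>0$. Otherwise we put $W(x,y)=0$. The last assertion follows from $2s(x)s(y)\le s(x)^2+s(y)^2$. $\square$

For a node $v$, define
$$\mathrm{STAR}_v(P)=\tfrac\rho2(p-1)\sum_{x\in P}c(v,x).$$
Lemma 2.1 gives $\mathrm{COST}(P)\le\mathrm{STAR}_v(P)$. Let $P_v$ be a placement that minimizes $\mathrm{STAR}_v$. It consists of $S$ and the $p-|S|$ nodes of $V\setminus S$ nearest to $v$.

Call $v$ a **good center** if $\sum_{x\in P^*}c(v,x)\le2\,\mathrm{OPT}/p$. As in [RKM+93], averaging over $v\in P^*$ shows that a good center exists. For a good center,
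$$\mathrm{COST}(P_v)\le\mathrm{STAR}_v(P_v)\le\mathrm{STAR}_v(P^*)\le\rho(1-1/p)\,\mathrm{OPT}.\tag{2}$$

## 3 Related Work

The closest earlier results are Theorems 1.4–1.6 of [RKM+93]. Eremin et al. [EGK+13] also give a guarantee of 2 for the metric problem with node weights. More is known for geometric distances. There are exact algorithms for Euclidean MVP in fixed dimension [AIKS91], an approximation scheme for Euclidean MVP [Sh12], and an approximation scheme for rectilinear MAP in fixed dimension [BBD+08]. Hassin and Or [HO10] give a randomized scheme for a metric variant in which omitted nodes incur penalties of bounded ratio and the number of chosen nodes is free.

When all distances are 1 or 2, our problems ask for dense subgraphs. In a graph containing a $p$-clique, Feige and Seltser [FS97] find $p$ vertices of edge density $1-\epsilon$ in time $n^{O((1+\log(n/p))/\epsilon)}$. Barman [Ba18] approximates the maximum density within an additive $\epsilon$ in time $n^{O(\log n/\epsilon^2)}$. Abboud et al. [ACLM22] use this to obtain a quasipolynomial scheme for *maximizing* the sum of distances in a metric. Corollary 1.4 is a minimization counterpart of their result, in which the superpolynomial factor depends on $n/p$ rather than $n$.

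Theorem 1.3 follows the method of enumerating samples and solving a convex program for each one [AKK99, Ba18]. Sampling metric points with a bias toward distant ones appears in [FK01]. An additive estimate of the distances needs a sample of logarithmic size, which in general is too large to enumerate in polynomial time. We instead shrink the estimate toward the triangle inequality bound and control its error on one side only. A sample of constant size then gives saving $n^{-\delta}$. We also use pipage rounding [AS04] and pairwise independent sampling [CG89]. Theorem 1.2 uses non-oblivious local search [KMSV98].

Our lower bound uses the randomized graph product [BS92] in the way Manurangsi, Rubinstein and Schramm [MRS21] apply it to planted cliques. Under SPCH, they exclude an $o(p)$-approximation for the densest $p$-subgraph even in graphs with a $p$-clique. This already excludes a saving of $\omega(1)/p$ that depends on $p$ alone. Their soundness lemma treats subgraphs whose size is at most the length of the product. Theorem 1.6 needs much larger subgraphs, so we give a different counting argument.

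Lower bounds for dense subgraphs have also been based on the Exponential Time Hypothesis [Ma17]. We do not use that hypothesis, whose refutation has been announced (see the discussion in [CLZ26]).

## 4 Approximation Results

### 4.1 Approximation by Exchanges

For a center $v$, let
$$g(x,y)=\tfrac\rho2\big(c(v,x)+c(v,y)\big)-c(x,y),\qquad \mathrm{GAIN}_v(P)=\sum_{\{x,y\}\subseteq P}g(x,y).$$
Then $g\ge0$ and $\mathrm{COST}=\mathrm{STAR}_v-\mathrm{GAIN}_v$. The search in Figure 1 is guided by the potential
$$\Phi_v=\mathrm{STAR}_v-\tfrac12\mathrm{GAIN}_v,$$
which satisfies $0\le\Phi_v\le\mathrm{STAR}_v$.

> **PROCEDURE** *Exchange*$(t)$
>
> 1. Set $b=2t+1$.
> 2. **For** each $v\in V$, set $P\leftarrow P_v$ and repeat the following $p^2$ times:
>    - (a) Examine all placements $P'$ with $|P\setminus P'|\le b$, including $P$ itself.
>    - (b) Replace $P$ by one of them that minimizes $\Phi_v$.
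> 3. **Output** a placement of least COST among all those examined.

*Figure 1: The exchange procedure*

**Proof of Theorem 1.2:** Each iteration examines at most $(n+1)^{2b}$ placements, which gives the running time.

Consider the run for a good center $v$, and omit the subscript $v$. If $P^*$ is ever examined, the output is optimal. We may therefore assume that $|P\setminus P^*|>b$ in every iteration. In particular, $\theta=t/p<1/2$.

By (2), the initial potential is at most $\rho\,\mathrm{OPT}$. So some iteration lowers it by at most $\rho\,\mathrm{OPT}/p^2$. Let $P$ be the placement at the start of that iteration, and put
$$k=|P\setminus P^*|,\qquad a=\frac bk,\qquad a'=\frac{b-1}{k-1}.$$
Form $P'$ by removing a uniformly random $b$-subset of $P\setminus P^*$ and adding a uniformly random $b$-subset of $P^*\setminus P$. Since $S\subseteq P\cap P^*$, this is one of the placements examined. By linearity,
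$$\mathbb E\,\mathrm{STAR}(P')=(1-a)\,\mathrm{STAR}(P)+a\,\mathrm{STAR}(P^*).$$

Next we bound the probability that a given pair of nodes lies in $P'$.

- For a pair contained in $P$ but not in $P^*$, it is at least $1-2a$.
- For a pair contained in $P^*$ but not in $P$, it is $a$ or $aa'$, and so at least $aa'$.
- For a pair contained in both, it is $1\ge1-2a+aa'$.

Since $g\ge0$, it follows that
$$\mathbb E\,\mathrm{GAIN}(P')\ge(1-2a)\,\mathrm{GAIN}(P)+aa'\,\mathrm{GAIN}(P^*).$$
Step 2(b) does at least as well as the random exchange, so
$$\frac{\rho\,\mathrm{OPT}}{p^2}\ge\Phi(P)-\mathbb E\,\Phi(P')\ge a\Big(\mathrm{COST}(P)-\mathrm{STAR}(P^*)+\frac{a'}2\mathrm{GAIN}(P^*)\Big).$$
We have $a\ge3/p$ and $a'/2=t/(k-1)\ge\theta$. Substituting $\mathrm{GAIN}(P^*)=\mathrm{STAR}(P^*)-\mathrm{OPT}$ and using (2), we get
$$\mathrm{COST}(P)\le\Big((1-\theta)\rho\big(1-\tfrac1p\big)+\theta+\frac{\rho}{3p}\Big)\mathrm{OPT}\le\big((1-\theta)\rho+\theta\big)\mathrm{OPT}.$$
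The last step uses $1-\theta>1/2$. $\square$

### 4.2 Approximation by Sampling

The set of **fractional placements** is
$$K=\Big\{\nu\in[0,1/p]^V:\ \sum_x\nu(x)=1,\ \ \nu(x)=1/p\text{ for }x\in S\Big\}.$$
Let $C$ be the matrix with entries $c(x,y)$. If $\nu$ is uniform on a placement $P$, then $\langle\nu,C\nu\rangle=2\,\mathrm{COST}(P)/p^2$.

For $\psi\in\mathbb Q^V$, let $\mathrm{LP}(\psi)$ be the following linear program in the variables $\nu\in K$, $\tau\in\mathbb R$ and $\xi\in\mathbb R_{\ge0}^V$:
$$\text{minimize }\ \langle\psi,\nu\rangle+\tau+\frac1p\sum_y\xi(y)\quad\text{subject to}\quad(C\nu)(y)\le\psi(y)+\tau+\xi(y)\ \ (y\in V).$$

**Lemma 4.1** *Given $\psi\in\mathbb Q^V$, one can find in polynomial time a placement $P$ such that $2\,\mathrm{COST}(P)/p^2$ is at most the optimal value of $\mathrm{LP}(\psi)$.*

**Proof:** The program is feasible. Multiply the constraint for $y$ by $\nu(y)\le1/p$ and sum over $y$. This shows that the objective is at least $\langle\nu,C\nu\rangle\ge0$. So an optimal solution exists, and we compute a rational one.

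If some coordinate of $\nu$ lies strictly between $0$ and $1/p$, then at least two do, say those of $x$ and $y$. Neither node is in $S$. Add $u$ to $\nu(x)$ and subtract $u$ from $\nu(y)$. Then $\langle\nu,C\nu\rangle$ is concave in $u$, because the coefficient of $u^2$ is $-2c(x,y)$. So we can move to one end of the feasible interval without increasing it.

Each move makes another coordinate equal to $0$ or $1/p$, and it preserves a common denominator of $1/p$ and the coordinates. After at most $n$ moves, $\nu$ is uniform on a placement. $\square$

It remains to construct a short list that contains a good vector $\psi$. For a multiset $T$ of nodes, let $T(x)$ be the multiplicity of $x$.

**Lemma 4.2** *Let $0<\varepsilon\le1$, $1/\Delta\le\beta<1$ and $z=\ln(1/\beta)$. Let $t$ be an integer with*
$$t\ge\max\{1/\varepsilon^2,\ 2\lambda/(z\varepsilon)\}.\tag{3}$$
*In deterministic time $\Delta^{O(t)}n^{O(1)}$, one can list a family $\mathcal T$ of multisets of size at most $4t$ with the following property.*

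*Let $W:V\times V\to[0,1]$, and let $\pi\in\mathbb R_{\ge0}^V$ satisfy $\sum_x\pi(x)\le1$ and $\sum_x\pi(x)^2\le1/p$. Put*
$$w(y)=\sum_x\pi(x)W(x,y),\qquad\varphi_T(y)=\frac1t\sum_xT(x)W(x,y).$$
*Then some $T\in\mathcal T$ satisfies both*
$$\langle\pi,\varphi_T\rangle\ge\langle\pi,w\rangle-3\varepsilon,\tag{4}$$
$$\frac1p\sum_y\big(\varphi_T(y)-w(y)/\beta-\varepsilon\big)_+^2\le8\varepsilon^2.\tag{5}$$

**Proof:** *The family.* Let $M=\lceil t\Delta^4\rceil$. We first define subsets of $V$ of size at most $M$, called pools. If $M\ge n$, the only pool is $V$. Otherwise, choose a prime $N\in[n,2n]$ and identify $V$ with a subset of $\mathbb Z_N$. For each pair $j_0,j_1\in\mathbb Z_N$, one pool consists of those points $X_i=j_0+ij_1$, $1\le i\le M$, that belong to $V$.

Let $\mathcal T$ contain every multiset of size at most $4t$ that is supported in a pool. There are at most $4n^2$ pools. Each contributes at most
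$$\binom{M+4t}{4t}\le\Big(\frac{e(M+4t)}{4t}\Big)^{4t}=\Delta^{O(t)}$$
multisets. We show that a suitable $T$ exists by a random experiment in two stages.

*First stage.* If $M\ge n$, put $\pi'=\pi$. Otherwise, extend $\pi$ by zero to $\mathbb Z_N$, choose $j_0,j_1$ uniformly and independently, and put
$$\pi'(x)=\frac NM\,\pi(x)\,|\{i:X_i=x\}|.$$
The $X_i$ are uniform and pairwise independent. Thus, for any $h:V\to[0,1]$, the variance of $\langle\pi',h\rangle$ is at most $(N/M)\sum_x\pi(x)^2\le\Delta/M$. In both cases, $\pi'$ is supported in a pool, and
$$\mathbb E\,\pi'=\pi,\qquad\mathrm{Var}\,\langle\pi',h\rangle\le\frac1{t\Delta^3}\quad\text{for all }h:V\to[0,1].\tag{6}$$

*Second stage.* Given $\pi'$, let the $T(x)$ be independent Poisson variables with means $t\pi'(x)$. The expected size of $T$ is at most $t$. By Markov's inequality, $T\notin\mathcal T$ with probability at most $1/4$.

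*Inequality (4).* Let $h(x)=\sum_yW(x,y)\pi(y)\in[0,1]$. Then $\langle\pi,\varphi_T\rangle=\frac1t\sum_xT(x)h(x)$. This variable has mean $\langle\pi,w\rangle$, and its variance is
$$\frac1t\,\mathbb E\langle\pi',h^2\rangle+\mathrm{Var}\,\langle\pi',h\rangle\le\frac2t\le2\varepsilon^2.$$
By Chebyshev's inequality, (4) fails with probability at most $2/9$.

*Inequality (5).* Let $w'(y)=\sum_x\pi'(x)W(x,y)$ and $Y_y=\varphi_T(y)-w'(y)/\beta$. For $u\in[0,1]$, we have $e^{zu}-1\le zue^z=zu/\beta$. Therefore
$$\mathbb E\big[e^{zt\varphi_T(y)}\mid\pi'\big]=\exp\Big(t\sum_x\pi'(x)\big(e^{zW(x,y)}-1\big)\Big)\le e^{ztw'(y)/\beta}.$$
It follows that $\mathbb E\,e^{ztY_y}\le1$, and so $\Pr[Y_y>u]\le e^{-ztu}$. By (3), $zt\varepsilon\ge2\ln\Delta>1$. Hence
$$\mathbb E\,(Y_y-\varepsilon)_+^2\le\int_0^\infty2u\,e^{-zt(\varepsilon+u)}\,du=\frac{2e^{-zt\varepsilon}}{(zt)^2}\le\frac{2\varepsilon^2}{\Delta^2}\le\frac{\varepsilon^2}\Delta.$$
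By (6) and $\beta\ge1/\Delta$, we also have $\mathbb E\,(w'(y)-w(y))^2/\beta^2\le1/(t\Delta)\le\varepsilon^2/\Delta$. Now
$$\big(\varphi_T(y)-w(y)/\beta-\varepsilon\big)_+^2\le2(Y_y-\varepsilon)_+^2+2\big(w'(y)-w(y)\big)^2/\beta^2.$$
So the left side of (5) has expectation at most $(n/p)\cdot4\varepsilon^2/\Delta=2\varepsilon^2$. Thus (5) fails with probability at most $1/4$.

The three failure probabilities add up to less than 1, which proves the lemma. $\square$

Figure 2 gives the algorithm. The factor $\beta$ in Step 4 shrinks the correction estimated from the sample.

> **PROCEDURE** *Sample*$(\theta)$
>
> 1. Replace $\theta$ by $\max\{\theta,1/\Delta\}$. Set $\beta=2\theta/(1+\theta)$, $\varepsilon=(1-\theta)/96$ and $\eta=\rho\beta\varepsilon$.
> 2. **If** some $P_v$ has cost 0, output it and stop. **Otherwise** scale $c$ so that $\min_v\mathrm{COST}(P_v)=p^2/2$.
> 3. Choose an integer $t$ that satisfies (3) and is within a constant factor of its right side. Construct the family $\mathcal T$ of Lemma 4.2.
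> 4. **For** each $v\in V$, each $T\in\mathcal T$ and each multiple $\alpha$ of $\eta$ in $[0,3]$:
>    - (a) With $s$ and $W$ as in Lemma 2.1, let $\psi_0(y)=(1+\eta)s(y)^2+s(y)\big(\alpha-\rho\beta\varphi_T(y)\big)$.
>    - (b) Compute a rational vector $\psi$ with $\psi_0\le\psi\le\psi_0+\eta$.
>    - (c) Obtain a placement from $\mathrm{LP}(\psi)$ by Lemma 4.1.
> 5. **Output** the cheapest placement obtained.

*Figure 2: The sampling procedure*

**Proof of Theorem 1.3:** *Running time.* After Step 1, we have $1/\Delta\le\theta\le\beta\le\sqrt\theta<1$. So Lemma 4.2 applies, with $z\ge\frac12\ln(1/\theta)$.

If Step 1 raises $\theta$, the new value is $1/\Delta\le1/2$, and $t=O(1)$. Otherwise, we use $1/(1-\theta)\le1+1/\ln(1/\theta)$ and $\lambda\ge\ln2$ to see that both terms in (3) are $O(t_0)$. In either case, $t=O(t_0)$.

There are $O(1/\eta)=O(\Delta t)$ values of $\alpha$. Each $\psi_0(y)$ is a sum of $O(t)$ rational multiples of square roots of rationals. It can therefore be approximated as Step 4(b) requires in time polynomial in $t$ and the input length. The total time is $\Delta^{O(t_0)}\,\mathrm{poly}$.

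*Performance guarantee.* Let $\mu\in K$ be uniform on $P^*$, and put $A=\langle\mu,C\mu\rangle=2\,\mathrm{OPT}/p^2$. By (2) and Step 2, $1/\rho\le A\le1$. Take a good center $v$ and set
$$R=\sum_x\mu(x)s(x)^2,\qquad\pi(x)=\mu(x)s(x),\qquad\sigma=\sum_x\pi(x).$$
The Cauchy–Schwarz inequality and the choice of $v$ give $\sigma^2\le R\le A\le1$. Also, $\sum_x\pi(x)^2=R/p\le1/p$. So Lemma 4.2 supplies a multiset $T\in\mathcal T$ that satisfies (4) and (5) for this $\pi$ and the function $W$ of Lemma 2.1.

Averaging (1) over $x\in P^*$ gives
$$(C\mu)(y)=R+s(y)^2+(\rho-2)\sigma s(y)-\rho s(y)w(y).\tag{7}$$
Averaging again over $y\in P^*$ gives
$$A=B-\rho\langle\pi,w\rangle,\qquad\text{where}\quad B=2R+(\rho-2)\sigma^2\le\rho A.\tag{8}$$

Consider the iteration of Step 4 that uses this $v$, this $T$, and a value $\alpha$ with
$$(\rho-2)\sigma+\eta\le\alpha\le(\rho-2)\sigma+2\eta.$$
Such a value is tried, since $\eta\le1/24$. We evaluate $\mathrm{LP}(\psi)$ at the feasible point
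$$\nu=\mu,\qquad\tau=R,\qquad\xi(y)=\big((C\mu)(y)-\psi(y)-R\big)_+.$$
Write $u(y)=\varphi_T(y)-w(y)/\beta-\varepsilon$. By (7) and the lower bound on $\alpha$,
$$(C\mu)(y)-\psi(y)-R\le\rho\beta\big(s(y)u(y)-\varepsilon s(y)^2\big)\le\frac{\rho\beta}{4\varepsilon}\,u(y)_+^2.$$
The last expression does not involve $s(y)$, so nodes far from $v$ need no separate treatment. By (5), $\frac1p\sum_y\xi(y)\le2\eta$.

By (4) and the upper bound on $\alpha$,
$$\begin{aligned}\langle\psi,\mu\rangle&\le(1+\eta)R+\alpha\sigma-\rho\beta\langle\pi,\varphi_T\rangle+\eta\\&\le R+(\rho-2)\sigma^2-\rho\beta\langle\pi,w\rangle+7\eta.\end{aligned}$$
Using (8), we conclude that the value of $\mathrm{LP}(\psi)$ is at most
$$B-\rho\beta\langle\pi,w\rangle+9\eta=(1-\beta)B+\beta A+9\eta\le\big(\rho-(\rho-1)\beta\big)A+9\eta.$$
Since $\rho A\ge1$ and $\rho\in\{2,4\}$, we have $9\eta\le9\rho^2\beta\varepsilon A\le48(\rho-1)\beta\varepsilon A$. Step 1 ensures that $\beta(1-48\varepsilon)=\theta$. So the value is at most $(\rho-(\rho-1)\theta)A$, and Lemma 4.1 completes the proof. $\square$

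### 4.3 Combining the Procedures and Adding Node Weights

**Proof of Theorem 1.1:** The required saving is the larger of
$$\theta_1=\min\{1-\delta,\ 1/(\delta p)\}\quad\text{and}\quad\theta_2=\min\{1-\delta,\ e^{-\delta\lambda^2/\ln n}\}.$$
Theorem 1.2 with $t=\min\{p,\lceil1/\delta\rceil\}$ achieves $\theta_1$ in polynomial time.

For $\theta_2$, apply Theorem 1.3 with a rational $\theta\in[\theta_2,\sqrt{\theta_2}]$. For fixed $\delta$, this interval has length $\Omega(1/n)$, so $O(\log n)$ bits suffice for $\theta$. We have $1-\theta\ge\delta/2$ and $\ln(1/\theta)\ge\delta\lambda^2/(2\ln n)$. Hence
$$\lambda t_0\le\frac{2\lambda}\delta+\frac{4\ln n}{\delta^2}\le\frac{6\ln n}{\delta^2},$$
and the running time is $n^{O(1/\delta^2)}\,\mathrm{poly}$. We return the better of the two placements. $\square$

**Proof of Theorem 1.5:** Distinguished nodes have been allowed throughout. To remove node weights, we use the transformation of [RKM+93, Theorem 4.5]. Put $e(x,y)=\frac p2(\omega(x)+\omega(y))$ for $x\ne y$ and $e(x,x)=0$, and replace $c$ by $c+e$. The new cost of each placement is $\binom p2$ times its weighted objective.

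Both $e$ and $\sqrt e$ satisfy the triangle inequality. So does the new distance $d+e$ for MAP. By Minkowski's inequality, so does the new distance $\sqrt{d^2+e}$ for MVP. The algorithms therefore apply to the new instance with the same guarantees. $\square$

## 5 A Matching Conditional Lower Bound

Let $G(m,1/2)$ denote the uniformly random graph on $m$ vertices.

**Hypothesis 5.1 (SPCH [MRS21])** *There is a constant $\kappa_0\in(0,1/2)$ for which no randomized algorithm with running time $m^{o(\log m)}$ does both of the following:*

- *it accepts $G(m,1/2)$ with probability at most $1/3$;*
- *it accepts $G(m,1/2)$ with a randomly planted clique of size $\lceil m^{\kappa_0}\rceil$ with probability at least $2/3$.*

Given a graph $G$ on $m$ vertices and integers $N,\ell$, draw $N$ independent uniform $\ell$-tuples of its vertices. The **product graph** $G'$ has vertex set $\{1,\dots,N\}$. Distinct vertices $i$ and $j$ are adjacent if every entry of the $i$th tuple is equal or adjacent in $G$ to every entry of the $j$th.

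In this section, limits are taken as $m\to\infty$, and "with high probability" means with probability $1-o(1)$.

**Lemma 5.2** *Fix $\kappa\in(0,1/2)$, and let $\ell=o(\ln m)$ be a positive integer. Put*
$$u=\lceil3\log_2m\rceil,\qquad t=\lceil6u/(\kappa\ell)\rceil,\qquad D=\lceil32t/\kappa\rceil.$$
*Suppose that $k\ge t$, $\binom kt=m^{o(\ell)}$ and $N\le m^{(1-\kappa+o(1))\ell}$. If $G$ is drawn from $G(m,1/2)$, then with high probability every set of at most $k$ vertices of $G'$ spans at most $Dk$ edges.*

**Proof:** For a set $U$ of vertices of $G$, let $Z(U)$ be the set of vertices that are equal or adjacent to every member of $U$. Two events hold with high probability.

(i) *If $|U|\ge2u$, then $|Z(U)|<u$.* Otherwise, $u$ vertices of $Z(U)$ and $u$ other vertices of $U$ are completely joined. The probability that $G$ has two such sets is at most $m^{2u}2^{-u^2}\le m^{-u}$.

(ii) *Any $t$ of the $N$ tuples together contain at least $2u$ distinct vertices.* For large $m$, the probability of failure is at most
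$$N^tm^{2u}(2u/m)^{\ell t}\le m^{2u-\kappa\ell t/2}\le m^{-u}.$$

It suffices to exclude nonempty sets $B$ of size at most $k$ that induce minimum degree at least $D$ in $G'$. The edge bound then follows by repeatedly deleting a vertex of minimum degree. As in container arguments, we describe $B$ through a small subset.

Given such a set $B$, select each of its vertices independently with probability $\kappa/16$. For each vertex of $B$, the number of selected neighbors is binomial with mean at least $2t$. By Chebyshev's inequality, it is below $t$ with probability at most $2/t$. Since $t\to\infty$, this is at most $\kappa/16$ for large $m$.

Let $F$ consist of the selected vertices and the vertices of $B$ with fewer than $t$ selected neighbors. For some outcome, $|F|\le\kappa|B|/8$. Every vertex of $B\setminus F$ has at least $t$ neighbors in $F$.

Now fix a graph $G$ that satisfies (i), fix index sets $F\subseteq B$ with $|B|\le k$, and reveal the tuples indexed by $F$. Call an $\ell$-tuple *admissible* if all its entries lie in $Z(U)$, where $U$ is the set of entries of some $t$ revealed tuples and $|U|\ge2u$. By (i), an independent uniform tuple is admissible with probability at most
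$$q=\binom kt(u/m)^\ell.$$
So all the tuples indexed by $B\setminus F$ are admissible with probability at most $q^{|B\setminus F|}$. When (ii) holds, this event occurs for the pair $(F,B)$ constructed above.

For large $m$, we have $N\le m^\ell$ and $Nq\le m^{-\kappa\ell/2}$. Take a union bound over all pairs with $|B|=j$ and $|F|=i\le\kappa j/8$. Since $j-i\ge j/2$, the total probability is at most
$$\sum_{j\ge1}\ \sum_{0\le i\le\kappa j/8}N^i(Nq)^{j-i}\le\sum_{j\ge1}(j+1)\,m^{\kappa\ell j/8-\kappa\ell j/4}=o(1).\qquad\square$$

**Proof of Theorem 1.6:** Write $\gamma=\ln(1/\theta)$, so that $\gamma\ge\ln(1/\theta_0)>0$.

(a) Let $H_0$ be an integer upper bound on $H(n)$. If $\theta p\le H_0$, use Theorem 1.2 with $t=\lceil\theta p\rceil$. Otherwise, $\lambda^2/\gamma\le H_0\ln n$. Then $\lambda t_0\le(1+H_0)\ln n/(1-\theta_0)$, and Theorem 1.3 takes polynomial time.

(b) Suppose that a polynomial time algorithm achieves saving $\theta$. We use it to test a graph $G$ on $m$ vertices for a planted clique. Fix a rational $\kappa\in(0,\kappa_0]$.

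*Choice of $n$.* Try $n=m,m+1,\dots$ until a numerical test, accurate within a factor of 2, certifies that
$$\sqrt{H(n)}\,\ln n\ge\ln^2m.$$
Since $H\to\infty$, for each fixed $\zeta>0$ the value $\lceil m^{\zeta\ln m}\rceil$ passes the test once $m$ is large. Hence $n=m^{o(\log m)}$. From now on, $p,\theta,\gamma,\lambda$ and $H$ refer to this $n$. Put $h=\ln^2m/\ln n$. Then $h\to\infty$ and $H\ge h^2$.

*Choice of the product.* Let $\ell$ be the largest integer with $m^\ell\le\Delta$. By the definition of $H$, and because $\lambda\le\ln n$,
$$\Big(\frac\lambda{\ln m}\Big)^2\ge\frac{H\gamma}h\ge h\gamma,\qquad\frac\lambda{\ln m}\le\frac{\ln m}h.$$
Consequently,
$$\ell\sim\lambda/\ln m\to\infty,\qquad\gamma+1=o(\ell^2),\qquad\ell=o(\ln m).\tag{9}$$
Take $u,t,D$ as in Lemma 5.2, so that $t=\Theta(\ln m/\ell)$. Put
$$k=\lceil32(D+1)/\theta\rceil,\qquad N=2k\lceil m^{(1-\kappa)\ell}\rceil.$$
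Then $t\le k=O(t/\theta)$. By (9),
$$\ln k=\gamma+O(\ln\ln m)=o(\ell\ln m),\qquad\ln\binom kt\le t\ln\frac{ek}t=O\big(t(\gamma+1)\big)=o(\ell\ln m).$$
So the hypotheses of Lemma 5.2 hold.

We also need $k\le p$ for large $m$, and for this it suffices that $t=o(\theta p)$. There are two cases.

- If $p\le\sqrt n$, then $\lambda\ge\frac12\ln n$. Hence $t=O(\ln^2m/\lambda)=O(h)$, while $\theta p\ge H\ge h^2$.
- If $p>\sqrt n$, we use $\gamma\le\lambda^2/(H\ln n)\le\ln n/H$. This gives $\theta p\ge n^{1/2-o(1)}$, while $t=O(\ln m)=O(\ln n)$.

*The network.* Construct $G'$ and let $b=\lceil p/k\rceil\le2p/k$. Replace each vertex of $G'$ by a clique of $b$ nodes. Join two such cliques completely when the corresponding vertices of $G'$ are adjacent. For large $m$, the number of nodes is
$$Nb\le4p\lceil m^{(1-\kappa)\ell}\rceil\le pm^\ell/2\le n.$$
Add isolated nodes to bring the total to $n$. Give adjacent nodes distance 1 and all other pairs distance 2. The triangle inequality holds.

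Let the *density* of a placement be the fraction of its pairs that are adjacent. A placement of density $x$ costs $\binom p2(\rho-(\rho-1)x)$. We run the assumed algorithm twice, and accept if it returns a placement of density at least $\theta$. The total time is $n^{O(1)}=m^{o(\log m)}$.

*The planted case.* The number of tuples that lie inside the planted clique is binomial with mean at least $2k$, and $k\to\infty$. So with high probability, $G'$ has a $k$-clique. The network then has a clique of $kb\ge p$ nodes, and $\mathrm{OPT}=\binom p2$. Every successful run returns density at least $\theta$. We accept with probability at least $8/9-o(1)$.

*The random case.* Assume the conclusion of Lemma 5.2. Suppose that a placement takes $a_i\in[0,b]$ nodes from the $i$th clique, so that $\sum_ia_i\le p\le kb$. It spans at most
$$Q(a)=\frac12\sum_ia_i^2+\sum_{\{i,j\}\in E(G')}a_ia_j$$
edges.

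The function $Q$ is convex along any line that transfers mass between two coordinates, since the quadratic coefficient is 0 or 1. Without decreasing $Q$, we may therefore transfer mass until at most one coordinate lies strictly between $0$ and $b$. At most $k$ coordinates are then nonzero, and so
$$Q(a)\le b^2(k/2+Dk)\le4p^2(D+1)/k.$$
Since $\binom p2\ge p^2/4$, every placement has density at most $16(D+1)/k\le\theta/2$. We therefore accept with probability $o(1)$.

The two cases together contradict Hypothesis 5.1. $\square$
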